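# THE PRICE OF A UNION IN BANDIT MULTICLASS CLASSIFICATION: A MINIMAL WITNESS AND AN EXACT ALPHABET THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If each of $N$ concept classes can be learned with $m$ expected mistakes, how many does their union need? With full information and fixed $N$, the answer is $m+O(\sqrt m)$. We show that bandit feedback makes the surcharge multiplicative, even on a fixed set of $k$ labels. Let $\mathrm U(N,k)$ be the worst-case factor against an adaptive adversary as $m\to\infty$. First, two classes on three labels already incur a linear surcharge, even against an oblivious adversary. Two labels never do. Second, the adaptive value plus one is subadditive, so $\mathrm U(N,k)\le N$, and we determine exactly when equality holds:
$$\mathrm U(N,k)=N\iff\sum_{j=1}^{k-N}\frac1{1+Nj}\ge1 .$$
Thus a union of two classes can asymptotically double the mistake bound with nine labels, but not with eight. For $N$ classes the threshold is $(1+o(1))e^{N-\gamma}$ labels, where $\gamma$ is Euler's constant. Third, $\mathrm U(N,k)=\min\{N,\ln k\}+O(1)$, uniformly in both parameters.

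## 1 INTRODUCTION

A learner often knows that its target lies in one of several classes, called *layers*, without knowing which. Under full information this costs little, because each revealed label trains a learner for every layer. Under bandit feedback the learner hears only whether its guess was right, and a guess that tests one layer may say nothing about another. How much does it then cost not to know the layer?

Anonymous (2026) studies unions in order to bound the gap between the adaptive value $\mathrm A$ and the oblivious value $\mathrm B$ of Filmus et al. (2024). Layers with disjoint label sets cost at most $k-1$ more than the hardest layer (their Theorem 5.2). Two overlapping Hamming balls of value $m$ can cost $\Theta(\sqrt m)$ more (their Theorem 5.7). That example is binary, so no label is ever hidden. We ask what hidden labels add. As far as we know, earlier results place the factor $\mathrm U(N,k)$ only between $1$ and $6k$ (Appendix A.1).

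**Contributions.**

- **A minimal linear surcharge (Section 3).** Two layers on three labels, each with deterministic mistake bound $m$, can have a union with oblivious value at least $(\frac{11}{10}-o(1))m$. Three labels are necessary.
- **An exact threshold (Section 4).** For arbitrary layers, $\mathrm A(\bigcup_iH_i)\le\sum_i\mathrm A(H_i)+N-1$. The resulting factor $N$ is attained if and only if $k\ge k_N$, where
$$k_N=\min\Big\{k:\ \sum_{j=1}^{k-N}\frac1{1+Nj}\ge1\Big\}.$$
In particular $k_2=9$ and $k_3=20$. With nine labels, one bit of advice can asymptotically halve the optimal randomized mistake bound.
- **A cap for any number of layers (Section 5).** We prove $\min\{N,\ln k-2\}\le\mathrm U(N,k)\le\min\{N,\ln k+28\}$.

**What is settled and what remains.** For the adaptive value we obtain the exact threshold, and the price up to an additive constant. Our adaptive adversary is that of the two papers above: the feedback must stay realizable, but the unseen labels need not be. For the oblivious value we prove that the surcharge can be linear. We do not determine its growth in $N$ and $k$.

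**The mechanism.** Give each layer a budget $m$ and its own free label, or *shield*. Using a shared label $j$ costs $j$. At fresh points, the adversary draws $j$ with probability at most $1/(1+Nj)$. A missed guess of $j$ spends no budget, since each layer explains it by its shield. A missed guess of a shield spends one unit of one budget. A hit on $j$ spends $Nj$ units in total, but takes at least $Nj$ misses on average. Each mistake therefore buys at most one of the $Nm$ units in expectation. Such probabilities can sum to one exactly when $k\ge k_N$.

**Techniques.** We record how far a potential falls after each possible hit or miss. A single inequality decides whether these drops pay for the round. Subadditivity follows because the inequality survives addition across layers. The threshold comes from a stability analysis, which shows that a sum with no slack must essentially have the shield structure above. The cap combines a soft maximum of the layer values with a binary Littlestone dimension. Minimax duality and exponential weights are standard, and Appendix A.1 credits the ideas we use.

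**Guide to the proofs.**

| Topic | Statements | Full proofs |
|---|---|---|
| Basic tools | Lemma 2.3 | Appendix A |
| Minimal surcharge | Theorem 3.1, Proposition 3.2 | Appendix B |
| Subadditivity and threshold | Theorems 4.1–4.4 | Appendix C |
| Cap | Theorem 5.1, Corollary 5.2 | Appendix D |

## 2 Protocol and basic tools

Let $|Y|=k\ge2$ and $\emptyset\ne H\subseteq Y^X$. In each round the adversary shows a point $x$, the learner announces a distribution $\pi$ on $Y$, and the adversary selects a distribution $\tau$ on $Y$. A prediction is drawn from $\pi$ and, independently, a label from $\tau$. The learner sees only whether they agree (a *hit*) or differ (a *miss*). Its loss is the number of misses.

The version space $V$ consists of the hypotheses consistent with the feedback. Write
$$V_{x,y}=\{h\in V:h(x)=y\},\qquad V_{x,\neg y}=V\setminus V_{x,y},\qquad Y_V(x)=\{y:V_{x,y}\neq\emptyset\}.$$
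Predicting $y$ leads to $V_{x,y}$ on a hit and to $V_{x,\neg y}$ on a miss. An *adaptive* adversary may use the whole history, subject to $\operatorname{supp}\tau\subseteq Y_V(x)$. An *oblivious* adversary fixes a realizable labeled sequence beforehand. The optimal expected losses are $\mathrm A(H)$ and $\mathrm B(H)$. Both are monotone under inclusion, and $\mathrm B\le\mathrm A$ (Anonymous, 2026, Section 2).

Throughout, $N\ge2$. Layers are nonempty classes of finite adaptive value with a common domain and label set.

**Definition 2.1** (Price of a union). *With the supremum over all domains and all layers on $k$ labels,*
$$\mathrm U(N,k)=\limsup_{m\to\infty}\frac1m\sup\big\{\mathrm A(H_1\cup\dots\cup H_N):\ \mathrm A(H_i)\le m\text{ for all }i\big\}.$$

**Definition 2.2** (Profiles). *A profile is a family of nonnegative pairs $(a_y,b_y)$ indexed by labels. The profile of a monotone potential $\Psi$ at $(V,x)$ is*
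$$a_y=\Psi(V)-\Psi(V_{x,y}),\qquad b_y=\Psi(V)-\Psi(V_{x,\neg y}).$$
*A profile is* safe *on $S\subseteq Y$ if, for every distribution $\tau$ on $S$, some $z\in S$ satisfies*
$$\tau_za_z+(1-\tau_z)b_z\ \ge\ 1-\tau_z. \tag{1}$$

Inequality (1) says that the expected drop from predicting $z$ covers its miss probability. Increasing any entry preserves safety.

**Lemma 2.3** (Basic tools; Appendix A).

(a) (Criterion.) *A profile is safe on $S$ if $b_y\ge1$ for some $y\in S$. Otherwise it is safe if and only if*
$$\sum_{y\in S}\theta_y\le1,\qquad\text{where }\ \theta_y=\frac{1-b_y}{1-b_y+a_y}.$$

(b) (Potentials.) *Let $\Psi\ge0$ be monotone on the nonempty subclasses of $H$. If its profile is safe on $Y_V(x)$ whenever $|Y_V(x)|\ge2$, then a learner depending only on $(V,x)$ has expected loss at most $\Psi(H)$.*

(c) (Values.) *If $\mathrm A(V)<\infty$ and $|Y_V(x)|\ge2$, the profile of $\mathrm A$ is safe on $Y_V(x)$.*

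(d) (Repetition.) *If $\mathrm A(V)<\infty$ and $T\subseteq Y_V(x)$, then $\sum_{y\in T}\big(\mathrm A(V)-\mathrm A(V_{x,y})\big)\ge\binom{|T|}2$.*

(e) (Majorization.) *Let $0\le c_1\le\dots\le c_n$. Suppose that, for each $t$, any $t$ of the numbers $a_1,\dots,a_n$ sum to at least $c_1+\dots+c_t$. Then $\sum_jf(a_j)\le\sum_jf(c_j)$ for every differentiable, convex, decreasing $f$ on $[0,\infty)$.*

## 3 A minimal linear surcharge

**Theorem 3.1** (Two layers, three labels). *For every large integer $m$ there are finite classes $H_0,H_1$ on three labels, each learnable deterministically with at most $m$ mistakes, such that*
$$\mathrm B(H_0\cup H_1)\ \ge\ \tfrac{11}{10}\,m-O\big(\sqrt{m\log m}\big).$$

*Proof sketch; full proof in Appendix B.* Each layer is a budgeted product of copies of the four-function class of Anonymous (2026, Theorem 3.1). The layers differ by exchanging two labels at the first point of each copy. The adversary begins with all the first points, under a prior that makes their labels independent of the layer. A copy then costs at least $1$ if its first guess suits the true layer, and at least $6/5$ otherwise. □

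**Proposition 3.2** (Three labels are necessary; Appendix B). *If $k=2$ and $\mathrm A(H_i)\le m$ for all $i$, where $m>0$, then $\mathrm A(\bigcup_iH_i)\le m+\sqrt{2m\ln N}+\ln N$. Hence $\mathrm U(N,2)=1$.*

## 4 Ranked balls and the exact threshold

### 4.1 Subadditivity

Deterministic learners can be run one after another until each exceeds its bound. This argument does not carry over to randomized learners. Their guarantees are void when the hidden labels are infeasible for their layer, and an adaptive adversary can use such labels while that layer remains consistent. The conclusion nevertheless holds.

**Theorem 4.1** (Subadditivity). *For arbitrary layers,*
$$\mathrm A(H_1\cup\dots\cup H_N)+1\ \le\ \sum_{i=1}^N\big(\mathrm A(H_i)+1\big).$$

*Proof elements; Appendix C.1.* Sum $\mathrm A+1$ over the surviving layers. A hit on a label that a layer cannot produce removes that layer's whole contribution. This extra drop keeps the summed profile safe. □

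### 4.2 Lower bounds

For a bijection $\sigma:Y\to\{0,\dots,k-1\}$, define the *ranked ball*
$$E_\sigma(n,m)=\Big\{h\in Y^{[n]}:\ \sum_{x}\sigma(h(x))\le m\Big\}.$$
For $k=2$ this is a Hamming ball. Trying the labels at each point in order of rank, and remembering hits, gives $\mathrm A(E_\sigma(n,m))\le m$.

**Theorem 4.2** (Unions of ranked balls).

(a) *If $k\ge k_N$, then for all integers $m_1,\dots,m_N\ge k$ there are ranked balls with $\mathrm A(H_i)\le m_i$ and $\mathrm A(\bigcup_iH_i)\ge\sum_i(m_i-k)$.*

(b) *On three labels, ranked balls give $\mathrm U(2,3)\ge\frac{1+\sqrt{17}}4>1.28$.*

*Proof elements; Appendix C.2.* The adversary draws independent labels at fresh points. We track the least budget that each layer needs to explain the feedback. □

### 4.3 The threshold

No other construction reaches the factor $N$ with fewer labels.

**Theorem 4.3** (Strict gain below the threshold). *If $k<k_N$, there is $\delta=\delta(N,k)>0$ such that, for all large $m$, layers with $\mathrm A(H_i)\le m$ satisfy $\mathrm A(\bigcup_iH_i)\le(N-\delta)(m+1)$.*

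*Proof elements; Appendix C.3.* Suppose all layers have large and comparable values, and some $\tau$ leaves their summed profile almost no slack. We show that each layer must have its own label on which a miss lowers its value by nearly one. These $N$ labels receive almost no probability. Repetition and majorization bound the probability of all other labels by roughly $\sum_{j\le k-N}1/(1+Nj)$, which is less than one. □

**Theorem 4.4** (Exact threshold; Appendix C.4). *We have $\mathrm U(N,k)\le N$, with equality if and only if $k\ge k_N$. Moreover $k_2=9$, $k_3=20$, $k_N\le e^{N+1}$, and $k_N=(1+o(1))e^{N-\gamma}$.*

## 5 Limits to amplification

### 5.1 A cap for any number of layers

**Theorem 5.1** (Alphabet cap). *If $\mathrm A(H_i)\le m$ for all $i$, where $m>0$, then*
$$\mathrm A\Big(\bigcup_iH_i\Big)\le(\ln k+20)\big(\sqrt m+\sqrt{k\ln N}\big)^2+8m+4\ln N .$$

*Proof elements; Appendix D.* A soft maximum averages the layers' profiles, and repetition then bounds $\sum_y\theta_y$ by a harmonic sum. This fails only if a hit on one label gives almost no drop. In that case the layers' own safety makes the other drops large. An auxiliary potential of size at most $8m+4\ln N$ pays for the exceptional label. □

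**Corollary 5.2** (The price of a union). *For all $N,k\ge2$,*
$$\min\{N,\ \ln k-2\}\ \le\ \mathrm U(N,k)\ \le\ \min\{N,\ \ln k+28\}.$$

### 5.2 Consequences

A finite cover has *overlap* at most $\Delta$ if no label is realized at one point by more than $\Delta$ layers. Anonymous (2026, Theorem 5.3) bounds the value of the covered class by $k-1$ plus the largest value of a union of at most $\Delta$ layers. Our results evaluate that last term.

**Corollary 5.3** (Overlapping covers). *If $H$ is a finite union of layers of value at most $m$ with overlap at most $\Delta\ge2$, then $\mathrm A(H)\le\Delta(m+1)+k-2$. The coefficient $\Delta$ of $m$ is asymptotically optimal if and only if $k\ge k_\Delta$.*

*Proof.* Apply Theorem 4.1 to that union, or Theorem 4.3 when $k<k_\Delta$. For optimality, take $N=\Delta$ in Theorem 4.2(a). □

Call a class parameter $D$ *union-stable* if, for fixed $N$ and $k$, the bounds $D(H_i)\le m$ imply $D(\bigcup_iH_i)\le m+o(m)$. The randomized full-information value is an example.

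**Corollary 5.4** (Stable parameters). *If $D$ is union-stable and $D\le\mathrm A\le C\cdot D$ for all classes on $k$ labels, then $C\ge\ln k-2$.*

*Proof.* Layers with $\mathrm A(H_i)\le m$ have $\mathrm A(\bigcup_iH_i)\le C(m+o(m))$. So $C\ge\mathrm U(N,k)$ for every $N$. □

## 6 Discussion

### 6.1 Conclusion

The square-root surcharge of binary classes does not persist once labels can be hidden. Three labels make it linear, and from $k_N$ labels onward the values of $N$ layers can simply add. On a fixed alphabet, further layers raise the price only to $\ln k+O(1)$. None of the proofs relies on machine computation.

### 6.2 Remaining questions

**Open Problem 6.1.** *Is the oblivious analogue of $\mathrm U(N,k)$ bounded by a universal constant? Is $\mathrm B+1$ subadditive? Is $\mathrm U(2,3)=(1+\sqrt{17})/4$?*

## REFERENCES

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

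A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

N. Alon, A. Beimel, S. Moran, and U. Stemmer. Closure properties for private classification and online prediction. *COLT*, 2020.

Anonymous. The price of adaptivity in bandit multiclass classification: Minimal separation and sharp tower asymptotics. Submitted to ICLR 2027, 2026.

E. Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 42(1):99–105, 1996.

P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181, 1999.

A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.

Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. *NeurIPS*, 2024.

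D. J. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

J. Geneson and L. Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794, 2024.

B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. *ALT*, 2021.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

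A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, and C. Szepesvári. Model selection in contextual stochastic bandit problems. *NeurIPS*, 2020.

## A Foundations and related work

*Proof of Lemma 2.3.* (a) If $b_z\ge1$, then (1) holds for every $\tau$. If all $b_z<1$, then (1) is equivalent to $\tau_z\ge\theta_z$, and every $\theta_z$ is positive. A distribution with $\tau_z<\theta_z$ for all $z$ exists exactly when $\sum_z\theta_z>1$.

(b) If only one label is feasible, predict it. Otherwise consider the game on $Y_V(x)$ that pays $a_z$ when the prediction $z$ hits and $b_z-1$ when it misses. Safety and the minimax theorem give a distribution $\pi$ with nonnegative expected payoff against every feasible label. The loss so far plus $\Psi(V)$ is then a supermartingale. Since $\Psi\ge0$, the expected loss is at most $\Psi(H)$ at every horizon.

(c) Suppose some $\tau$ violates (1) for every feasible $z$. Against this $\tau$, every feasible prediction has expected loss plus continuation value strictly above $\mathrm A(V)$. An infeasible prediction gives $1+\mathrm A(V)$. There are finitely many predictions, so playing $\tau$ and continuing near-optimally forces more than $\mathrm A(V)$ by a fixed margin. This is a contradiction.

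(d) Assume $T\ne\emptyset$. Draw $y$ uniformly from $T$ and present $(x,y)$ until the learner hits. Fix the learner's random bits and follow its all-miss path. If some label of $T$ is never predicted, the loss is infinite. Otherwise these labels are first predicted at distinct times, so the average loss before the hit is at least $(|T|-1)/2$. The version space is then $V_{x,y}$. Continuing near-optimally gives
$$\mathrm A(V)\ge\frac{|T|-1}2+\frac1{|T|}\sum_{y\in T}\mathrm A(V_{x,y}).$$

(e) Sort the $a_j$ increasingly. Convexity gives $f(c_j)-f(a_j)\ge|f'(a_j)|(a_j-c_j)$. The weights $|f'(a_j)|$ are nonincreasing, and the partial sums of $a_j-c_j$ are nonnegative. Summation by parts finishes the proof. □

### A.1 Related work

The closest results are Theorems 5.2, 5.3 and 5.7 of Anonymous (2026), described above. Filmus et al. (2024, Theorem D.1) bound $\mathrm A$ by $6k$ times the full-information value. Combined with exponential weights, this gives $\mathrm U(N,k)\le6k$.

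Closure bounds for deterministic full-information learning appear in Auer & Long (1999), Alon et al. (2020), Ghazi et al. (2021) and Geneson & Tang (2024). The danger of starving a base learner of feedback is central to corralling and bandit model selection (Agarwal et al., 2017; Foster et al., 2019). Pacchiano et al. (2020) and Marinov & Zimmert (2021) prove lower bounds there. These concern adapting regret rates to unknown models, whereas we compare optimal realizable mistake bounds.

The dual one-round game behind Lemma 2.3(b,c) is from Filmus et al. (2024). The repetition argument appears in Daniely & Helbertal (2013), and its form with continuation values is the scheduling value of Anonymous (2026, Appendix F.4(iv)). Shields, and Hamming balls as layers, also come from the latter paper. Lemma 2.3(e) is classical (Marshall et al., 2011). The weights $\theta_y$ resemble inverse-gap weighting (Abe & Long, 1999), and harmonic sums over ranks are familiar from guessing inequalities (Arikan, 1996). Lemma D.1 adapts the weighted splitting method of Auer & Long (1999).

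## B The minimal surcharge: full proofs

*Proof of Theorem 3.1.* On two points $(u,v)$, define classes $K_0,K_1$, a cost and a prior as follows.

| name | in $K_0$ | in $K_1$ | cost | prior |
|---|---|---|---|---|
| $\mathsf e$ | $(0,0)$ | $(1,0)$ | $0$ | $1/5$ |
| $\mathsf f$ | $(0,1)$ | $(1,1)$ | $1$ | $1/5$ |
| $\mathsf g$ | $(1,0)$ | $(0,0)$ | $1$ | $2/5$ |
| $\mathsf z$ | $(2,2)$ | $(2,2)$ | $2$ | $1/5$ |

Take $n=m-\lceil2\sqrt{m\ln m}\rceil$ disjoint copies $(u_t,v_t)$ of the domain. Let $H_i$ consist of the tuples in $K_i^n$ with total cost at most $m$.

*The layers.* In each copy, follow the first surviving function in the order $\mathsf e,\mathsf f,\mathsf g,\mathsf z$. A first miss at $u$ removes $\mathsf e,\mathsf f$, and a first miss at $v$ removes $\mathsf e,\mathsf g$. A second miss leaves only $\mathsf z$. The number of misses is thus at most the cost of any surviving function. The total is at most $m$.

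*The union.* Draw $I\in\{0,1\}$ uniformly, and draw the $n$ copies independently from the prior on $K_I$. Present $u_1,\dots,u_n$, and then $v_t,v_t,u_t$ for each $t$. Fix a deterministic learner and a copy $t$. Condition on $I$ and on all other copies. The learner now acts deterministically on the four rounds $u,v,v,u$ of copy $t$, whose prior is unchanged. We count its loss in fifths, according to its first guess.

- *It guesses $I$, the label of $\mathsf e,\mathsf f$.* The first round costs $3$. A hit leaves $\{\mathsf e,\mathsf f\}$ and a miss leaves $\{\mathsf g,\mathsf z\}$. Each pair differs at $v$ and costs at least $1$. The total is at least $5$.
- *It guesses $1-I$, the label of $\mathsf g$.* The first round costs $3$. A miss leaves $\mathsf e,\mathsf f,\mathsf z$, which have distinct labels at $v$. The two visits to $v$ cost at least $2+1$. The total is at least $6$.
- *It guesses $2$.* The first round costs $4$. After a miss, the first visit to $v$ errs on $\mathsf e$ or on $\mathsf f$. The functions $\mathsf e,\mathsf g$ give identical feedback until the last round, where one of them causes an error. The total is at least $6$.

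For either value of $I$, the labels at $u_1,\dots,u_n$ are independent with law $(\frac25,\frac25,\frac15)$. The first guess in copy $t$ is therefore independent of $I$, and equals $I$ with probability at most $\frac12$. Each copy costs at least $\frac{11}{10}$ in expectation. By averaging, this also holds for randomized learners.

The cost of a copy has mean $1$ and lies in $[0,2]$. By Hoeffding's inequality, the total cost exceeds $m$ with probability at most $m^{-2}$. There are $4n$ rounds, so some target in $H_0\cup H_1$ forces expected loss at least $\frac{11}{10}n-4n/m^2$. □

*Proof of Proposition 3.2.* With two labels, the feedback reveals the label. Lemma 2.3(b,c) gives each layer a learner whose prediction law is determined by the labeled history. Its error probabilities sum to at most $m$ on every sequence realizable by that layer. Let it predict arbitrarily once its layer is refuted.

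Now run Hedge on these error probabilities. For $N$ experts with losses in $[0,1]$, one of which has total loss at most $m$, tuned Hedge loses at most $m+\sqrt{2m\ln N}+\ln N$ on every sequence (Freund & Schapire, 1997). This proves the bound. Finally, $\mathrm U(N,k)\ge1$ for all $N,k$, by taking all layers equal to one large binary cube. □

## C Subadditivity and the threshold: full proofs

### C.1 Proof of Theorem 4.1

Put $\phi(V)=\mathrm A(V)+1$ for nonempty $V$, and $\phi(\emptyset)=0$. Call a profile *regular*, with mass $\mu\ge1$ and nonempty support $S$, if:

- **(R1)** $(a_y,b_y)=(\mu,0)$ for $y\notin S$, and $a_y\le\mu-1$ for $y\in S$;
- **(R2)** $b_z\le a_y$ whenever $y\ne z$;
- **(R3)** $b_y\ge1$ if $S=\{y\}$;
- **(R4)** it is safe on $S$.

For nonempty $V$, the profile of $\phi$ at $(V,x)$ is regular with mass $\phi(V)$ and support $Y_V(x)$. Properties (R1) and (R3) are immediate. Property (R2) follows from $V_{x,y}\subseteq V_{x,\neg z}$, and (R4) from Lemma 2.3(c) and (R3).

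**Lemma C.1.** *The sum of regular profiles with masses $\mu_1,\mu_2$ and supports $S_1,S_2$ is regular, with mass $\mu_1+\mu_2$ and support $S_1\cup S_2$.*

*Proof.* Only (R4) needs an argument. Superscripts denote the summands. We may assume that all $b_y<1$, so that $\sum_{y\in S_i}\theta^i_y\le1$ for both $i$. Let $\alpha_i=\mu_i/(\mu_1+\mu_2)$.

The quantity $\theta$ is nonincreasing in both $a$ and $b$. For $y\in S_1\cap S_2$ this gives
$$\theta_y\le\min\{\theta_y^1,\theta_y^2\}\le\alpha_1\theta^1_y+\alpha_2\theta^2_y.$$
For $y\in S_1\setminus S_2$, put $d=1-b^1_y+a^1_y$. By (R1), $d\le\mu_1$ and
$$\theta_y=\theta^1_y\,\frac d{d+\mu_2}\le\alpha_1\theta^1_y.$$
The case $y\in S_2\setminus S_1$ is symmetric. Summing gives $\sum_{y\in S_1\cup S_2}\theta_y\le\alpha_1+\alpha_2=1$. □

The theorem follows from Lemma 2.3(b) with $\Psi(V)=\sum_i\phi(V\cap H_i)-1$. Empty layers contribute nothing to its profile. □

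### C.2 Proof of Theorem 4.2

Let $H_i=E_{\sigma_i}(n,m_i)$ with $m_i\ge k$, and let $\nu_z=|\{i:\sigma_i(z)=0\}|$. Suppose a distribution $\tau$ with $\max_z\tau_z<1$ and a number $\kappa>0$ satisfy
$$\tau_z\sum_i\sigma_i(z)+(1-\tau_z)\nu_z\le\kappa(1-\tau_z)\qquad\text{for all }z\in Y. \tag{2}$$
We claim that $\mathrm A(\bigcup_iH_i)\ge\kappa^{-1}\sum_i(m_i-k)$ for large $n$.

Let $c_i$ be the least value of $\sum_x\sigma_i(h(x))$ over all functions $h$ consistent with the feedback. Put $L=\sum_i(m_i-k+1)$. The adversary plays $\tau$ at fresh points while $\sum_ic_i\le L$ and fresh points remain. In each such round, some layer has $c_i\le m_i-(k-1)$. Every label is then feasible at the fresh point, so the move is legal.

A hit on $z$ raises $c_i$ by $\sigma_i(z)$. A miss on $z$ raises it by $1$ if $\sigma_i(z)=0$, and otherwise leaves it unchanged. By (2), the expected final value of $\sum_ic_i$ is at most $\kappa$ times the expected loss. Also, each round is a miss with probability at least $1-\max_z\tau_z$. If $p$ is the probability that all $n$ points are used, the expected loss is therefore at least
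$$\max\big\{(1-p)L/\kappa,\ \ pn(1-\max_z\tau_z)\big\}.$$
The minimum of this expression over $p$ tends to $L/\kappa$ as $n\to\infty$. Since $L>\sum_i(m_i-k)$, the claim follows.

(a) Use shields $s_1,\dots,s_N$ and shared labels $1,\dots,k-N$. Set $\sigma_i(s_i)=0$ and $\sigma_i(j)=j$, and rank the other shields last. Since $k\ge k_N$, there is a distribution on the shared labels with $\tau_j\le1/(1+Nj)$. Take $\kappa=1$. Then (2) reads $1\le1$ at a shield and $Nj\tau_j\le1-\tau_j$ at label $j$, and both hold.

(b) Give the three labels ranks $(0,1,2)$ in one layer and $(1,0,2)$ in the other, with both budgets $m$. Let $t=(\sqrt{17}-3)/4$, so that $2t(1+t)=1-t$. The distribution $\tau=(\frac{1-t}2,\frac{1-t}2,t)$ satisfies (2) with equality for $\kappa=2/(1+t)$. The union has value at least $(1+t)(m-3)$. □

### C.3 Proof of Theorem 4.3

**Lemma C.2** (Stability). *Let $k<k_N$. There is $\varepsilon=\varepsilon(N,k)>0$ with the following property. If $M\ge4k/\varepsilon^2$ and $M/2\le\phi(V_i)\le M$ for $i=1,\dots,N$, then at every point $x$ the sum of the $N$ profiles of $\phi$, divided by $1+\varepsilon^2$, is safe on the union $S$ of their supports.*

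*Proof.* Suppose safety fails. We derive a contradiction for all $\varepsilon$ small enough in terms of $N$ and $k$. There is a distribution $\tau$ on $S$ with
$$\tau_za_z+(1-\tau_z)b_z<(1+\varepsilon^2)(1-\tau_z)\qquad(z\in S), \tag{3}$$
where $a=\sum_ia^i$ and $b=\sum_ib^i$. In particular, all $\tau_z<1$. Put $\omega_z=\tau_z/(1-\tau_z)$ and $r^i_z=b^i_z+\omega_za^i_z$. Then (3) becomes
$$\sum_ir^i_z<1+\varepsilon^2\le2\qquad(z\in S). \tag{4}$$
Call a profile *diffuse* if all its entries $b_z$ are at most $1-\varepsilon$.

**Case 1: no layer is diffuse.** Choose $z_i$ with $b^i_{z_i}>1-\varepsilon$. By (4), these labels are distinct. For $j\neq i$, property (R2) gives $a^j_{z_i}>1-\varepsilon$. Hence $(1-\varepsilon)(1+\omega_{z_i})<1+\varepsilon^2$, which implies $\tau_{z_i}\le2\varepsilon$.

Let $T\subseteq S\setminus\{z_1,\dots,z_N\}$ have size $t$, and suppose $t'$ of its labels are feasible for $V_i$. Applying Lemma 2.3(d) to $(V_i)_{x,\neg z_i}$ shows that their entries $a^i_y$ sum to at least $(1-\varepsilon)t'+\binom{t'}2$. Every other label of $T$ has $a^i_y=\phi(V_i)\ge k$. Summing over the layers,
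$$\sum_{y\in T}a_y\ge N(1-\varepsilon)(1+2+\dots+t).$$
By (3), $\tau_y\le(1+\varepsilon^2)/(1+\varepsilon^2+a_y)$. Lemma 2.3(e) now yields
$$1=\sum_{y\in S}\tau_y\le2N\varepsilon+\sum_{j=1}^{k-N}\frac{1+\varepsilon^2}{1+\varepsilon^2+N(1-\varepsilon)j}.$$
Since $k<k_N$, the right side is below $1$ for small $\varepsilon$. This is a contradiction.

**Case 2: some layer is diffuse.** Call it profile 1, and let profile 2 be the sum of the others. Both are regular by Lemma C.1. Their masses are at least $M/2$ and lie within a factor $2N$ of each other.

Let $o$ maximize $\tau$, so $\tau_o\ge1/k$, and put $\rho=1-\tau_o>0$. By (R1) and (4),
$$\tau_y\le2/\mu_i\le\varepsilon^2/k\qquad(y\in S\setminus S_i). \tag{5}$$
In particular, $o\in S_1\cap S_2$.

We record three facts about a diffuse profile $i$, writing $j$ for the other profile. For $y\in S_i$ let $d=1-b^i_y+a^i_y\le\mu_i$. Rearranging (3) gives
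$$\tau_y(d+a^j_y)\le1-b^i_y+\varepsilon^2\le(1+\varepsilon)(1-b^i_y).$$
If $y\notin S_j$, then $a^j_y=\mu_j\ge d/(2N)$. Dividing by $d$, we obtain
$$\theta^i_y\ge\frac{\tau_y}{1+\varepsilon}\quad(y\in S_i),\qquad\theta^i_y\ge\Big(1+\frac1{2N}\Big)\frac{\tau_y}{1+\varepsilon}\quad(y\in S_i\setminus S_j). \tag{6}$$
Safety gives
$$1-\theta^i_o\ge\sum_{y\in S_i\setminus\{o\}}\theta^i_y. \tag{7}$$
Finally,
$$r^i_o=b^i_o+(1-b^i_o)u_i\ge\min\{1,u_i\},\qquad\text{where }\ u_i=\frac{\tau_o(1-\theta^i_o)}{\rho\,\theta^i_o}\ge\frac{\tau_o(1-\theta^i_o)}{\rho}. \tag{8}$$

*Step 1: both profiles have $r^i_o\ge c:=1/(4k^2)$.* This is clear if $a^i_o\ge\frac12$ or $b^i_o\ge\frac12$. Otherwise (R2) makes all $b^i_z<\frac12$, so the profile is diffuse. By (R3), its support has a second label. Hence (7) and (R1) give $1-\theta^i_o\ge1/(2\mu_i)$.

Every $y\in S\setminus\{o\}$ now satisfies $\tau_y\le4(1-\theta^i_o)$. This follows from (6) and (7) inside $S_i$, and from (5) outside it. Thus $\rho\le4k(1-\theta^i_o)$, and (8) gives $r^i_o\ge c$.

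*Step 2: suppose $\rho\ge\varepsilon$.* By (5), the labels outside $S_1$ have total probability at most $\varepsilon^2\le\varepsilon\rho$. By (6) and (7),
$$1-\theta^1_o\ge\frac{1-\varepsilon}{1+\varepsilon}\,\rho\ge(1-2\varepsilon)\rho.$$
Consequently $\theta^1_o\le\tau_o+2\varepsilon\le(1+2k\varepsilon)\tau_o$, and $u_1\ge\frac{1-2\varepsilon}{1+2k\varepsilon}\ge1-4k\varepsilon$. Then $r^1_o+r^2_o\ge1-4k\varepsilon+c$, which contradicts (4).

*Step 3: suppose $\rho<\varepsilon$.* Now $\omega_o\ge4$, so (4) gives $a^2_o\le\frac12$. By (R2), $b^2_z\le\frac12$ for $z\ne o$. Step 1 and (4) give $b^2_o\le1+\varepsilon^2-c\le1-\varepsilon$. So profile 2 is also diffuse.

Each $y\in S\setminus\{o\}$ lies in both supports or in exactly one. In either case, (6) shows that it contributes at least $(1+\frac1{2N})\tau_y/(1+\varepsilon)$ to the two sums in (7) combined. By (8),
$$u_1+u_2\ge\frac{1-\varepsilon}{1+\varepsilon}\Big(1+\frac1{2N}\Big)>1+\varepsilon^2.$$
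If both $u_i\le1$, then $r^1_o+r^2_o\ge u_1+u_2$. Otherwise $r^1_o+r^2_o\ge1+c$. Both alternatives contradict (4). □

To prove the theorem, let $M=m+1\ge4k/\varepsilon^2$ and $t_0=NM-M/2$. Let $f$ be the continuous function with $f(t)=t$ for $t\le t_0$ and slope $1/(1+\varepsilon^2)$ afterwards. Put
$$\Psi(V)=f\Big(\sum_i\phi(V\cap H_i)\Big).$$
When the inner sum is at most $t_0$, the profile of $\Psi$ is safe by Lemma C.1. When it exceeds $t_0$, every summand lies in $[M/2,M]$. Each drop of $\Psi$ is at least the drop of the inner sum divided by $1+\varepsilon^2$, so the profile is safe by Lemma C.2. Lemma 2.3(b) gives
$$\mathrm A\Big(\bigcup_iH_i\Big)\le f(NM)=\Big(N-\frac{\varepsilon^2}{2(1+\varepsilon^2)}\Big)M.\qquad\square$$

### C.4 Proof of Theorem 4.4

The first sentence combines Theorems 4.1–4.3. Let $s_N(r)=\sum_{j\le r}1/(1+Nj)$. Then
$$s_2(6)=\tfrac{43024}{45045}<1<\tfrac{46027}{45045}=s_2(7),$$
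so $k_2=9$. Likewise $s_3(16)<0.986$ and $s_3(17)>1.004$, so $k_3=20$.

Since $s_N(r)\ge\frac1N\sum_{j\le r}\frac1{j+1}\ge\frac1N\ln\frac{r+2}2$, we have $k_N\le N+2e^N\le e^{N+1}$. Finally, $Ns_N(r)=\sum_{j\le r}1/j-O(1/N)$ uniformly in $r$. The first $r$ with $s_N(r)\ge1$ therefore satisfies $\ln r=N-\gamma+o(1)$. □

## D The cap: full proofs

For nonempty $V$, let $\Xi(V)$ be the Littlestone dimension of the binary class of functions $(x,y)\mapsto\mathbf 1[h(x)=y]$, $h\in V$. This is the largest depth of a complete binary tree of such queries in which every path is realized by some $h\in V$ (Littlestone, 1988). If $\Xi(V)<\infty$ and both $V_{x,y}$ and $V_{x,\neg y}$ are nonempty, at least one of them has smaller $\Xi$.

**Lemma D.1.** *If $\mathrm A(H_i)\le m$ for all $i$, then $\Xi(\bigcup_iH_i)\le8m+4\ln N$.*

*Proof.* Give a nonempty subclass $P$ of a layer the weight $9^{\mathrm A(P)}\ge1$. At a point $x$, order its nonempty fibers $P_{x,y}$ by decreasing value, and call the first its *top* fiber. By Lemma 2.3(d), the $(j+1)$-st has value at most $\mathrm A(P)-j/2$. The other fibers together therefore weigh at most $\sum_{j\ge1}3^{-j}=\frac12$ of the weight of $P$.

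Walk down a fully realized tree of depth $D$. Keep a list of classes covering all hypotheses consistent with the path, starting with the layers. At a node $(x,y)$, take the branch $h(x)\ne y$ if the classes with top fiber at label $y$ carry at least half the weight. Otherwise take $h(x)=y$. In both cases, classes carrying at least half the weight have their top fiber excluded. Replace each of these by its other fibers.

Each step multiplies the total weight by at most $\frac34$, and the final list is nonempty. Hence $(4/3)^D\le N9^m$, which gives the bound. □

*Proof of Theorem 5.1.* Let $H=\bigcup_iH_i$, $\lambda=\ln k+20$ and $\eta=\sqrt{\ln N/(km)}$. For nonempty $V\subseteq H$, write $V_i=V\cap H_i$ and define
$$\Sigma(V)=\frac{1+\eta k}{\eta}\ln\sum_{i:V_i\ne\emptyset}e^{\eta\mathrm A(V_i)},\qquad\Psi=\lambda\Sigma+\Xi.$$
This potential is nonnegative and monotone, and $\Sigma(H)\le(\sqrt m+\sqrt{k\ln N})^2$. By Lemmas D.1 and 2.3(b), it remains to prove safety at $(V,x)$ when $S=Y_V(x)$ has at least two labels.

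*Averaging the layers.* Give the surviving layers probabilities $w_i\propto e^{\eta\mathrm A(V_i)}$. Let $\tilde a^i_y,\tilde b^i_y$ be the hit and miss drops of $\mathrm A(V_i)$, truncated at $k$. Set them to $k$ when the feedback empties the layer. Let $\bar a_y,\bar b_y$ be their $w$-averages.

We have $-\ln u\ge1-u$, and $1-e^{-\eta t}\ge\eta t/(1+\eta k)$ for $0\le t\le k$. These inequalities show that the drops of $\Sigma$ are at least $\bar a_y$ and $\bar b_y$. Lemma 2.3(d), applied to the untruncated entries, gives
$$\sum_{y\in T}\bar a_y\ge\binom{|T|}2\qquad(T\subseteq S). \tag{9}$$

If some miss lowers $\Psi$ by at least $1$, the profile is safe. Otherwise all $\bar b_y<1/\lambda$, and no miss lowers the integer $\Xi$. Every hit then lowers $\Xi$, so the profile of $\Psi$ satisfies
$$\theta_y\le\frac1{2+\lambda\bar a_y}\qquad(y\in S).$$

*Case 1: all $\bar a_y\ge\frac14$.* For $t\ge\frac14$ we have $\frac1t\le\frac1{t+1}+\frac5{(t+1)^2}$. By (9) and Lemma 2.3(e),
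$$\sum_{y\in S}\theta_y\le\frac1\lambda\sum_{j=1}^k\Big(\frac1j+\frac5{j^2}\Big)\le\frac{\ln k+10}\lambda\le1.$$

*Case 2: $\bar a_o<\frac14$ for some $o\in S$.* Call a layer *good* if $\tilde a^i_o<\frac12$ and $\tilde b^i_o<\frac12$. By Markov's inequality, the good layers have weight at least $1-\frac12-\frac2\lambda\ge\frac14$.

In a good layer, all $b^i_y<\frac12$ by (R2). Hence $\theta^i_o>\frac12$, and $\theta^i_y\ge1/(1+2a^i_y)$ on its support. Safety bounds the sum of its $\theta^i_y$ over the other labels of its support by $\frac12$. Labels with $\tilde a^i_y=k$ add at most $k/(1+2k)<\frac12$ to the following sum, so
$$\sum_{y\in S\setminus\{o\}}\frac1{1+2\tilde a^i_y}\le1.$$
The conditional $w$-average of $\tilde a^i_y$ over the good layers is at most $4\bar a_y$. By convexity, $\sum_{y\ne o}1/(1+8\bar a_y)\le1$. For $y\ne o$, (9) gives $\bar a_y>\frac34$, so $1+8\bar a_y\le10\bar a_y$. Thus $\sum_{y\ne o}1/\bar a_y\le10$, and
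$$\sum_{y\in S}\theta_y\le\frac12+\frac{10}\lambda\le1.$$
In both cases the profile is safe by Lemma 2.3(a). □

*Proof of Corollary 5.2.* Theorems 4.1 and 5.1 give the upper bound. For the lower bound, let $N'=\min\{N,\lfloor\ln k\rfloor-1\}$, which is at least $\min\{N,\ln k-2\}$. If $N'\le1$, use $\mathrm U\ge1$. Otherwise $k\ge e^{N'+1}\ge k_{N'}$, and repeating layers gives $\mathrm U(N,k)\ge\mathrm U(N',k)=N'$. □
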